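# Training shallow ReLU networks on heavily corrupted labels using hinge loss: when do we learn the opposite classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many flipped labels a two-layer ReLU network can interpolate benignly when trained by gradient descent on the hinge loss. For two clusters of $n$ points with signal strength $\gamma\approx\theta/n$, we find an explicit critical fraction $p_*(\theta)$ that is strictly less than one half. Below it, overfitting is benign. Above it, the network still attains zero training loss, but its test error tends to one, even though most labels in each cluster are correct and the test error was close to zero earlier in training. We call this outcome *inverted overfitting*. It occurs for arbitrarily small step sizes and, for generic parameters, in dimension nearly linear in $n$. It also depends on the loss: for $\theta\le1$, the logistic loss gives benign overfitting at every corruption rate below one half. The cause is a set of early updates from corrupt points, which later become unnecessary but are never undone.

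## 1 Introduction

Neural networks can fit mislabeled training points and still classify new data accurately. This behavior, known as *benign overfitting*, is often explained by a vote. Each point is memorized through its own noise component, while along the shared signal direction the clean points outvote the corrupt ones. The explanation suggests that any minority of flipped labels should be tolerable. For maximum margin linear classifiers in high dimension this is indeed so (Hashimoto et al., 2025).

Guarantees for fully connected ReLU networks instead assume that the corrupt fraction is a small constant. We ask whether this constant can be raised to one half, and what the network learns if it cannot. For the hinge loss, we show that a corrupt point casts more votes than a clean one. The minority can therefore win, and the network then misclassifies almost every test point.

### 1.1 Contributions and related work

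Our setting is that of George et al. (2023). With $k$ corrupt points in each cluster, they prove benign overfitting when $k<n/100$ and $\sqrt{\log n/d}\lesssim\gamma\le4/(5n)$. They also show that very weak signals give test error at least $1/8$, and that stronger signals leave the corrupt points unfitted. We take from their work the method of counting updates and the observation that a corrupt point is carried by neurons it activates at initialization. The first stage of our analysis refines their description of early training.

Frei et al. (2022) and Xu & Gu (2023) prove benign overfitting under the logistic loss for a small corrupt fraction. For leaky ReLU networks, Frei et al. (2023) and Karhadkar et al. (2024) give sufficient noise levels that shrink with the leak parameter. The latter work treats the hinge loss and needs only $d=\Omega(n)$. These results do not locate a noise level at which benign overfitting fails. Han et al. (2025) study convolutional networks under the logistic loss at a signal strength comparable to ours. In their model the learned signal can decrease late in training, but it stays nonnegative.

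The taxonomy of Mallinar et al. (2022) ends at catastrophic overfitting, which for classification means chance level. Accuracy below chance was studied by Kowalczyk & Chapelle (2005) as a property of special data sets. Long & Servedio (2010) construct distributions on which label noise defeats convex loss minimization. Here the data are two isotropic clusters, and the failure comes from the training trajectory.

Our contributions are the following.

1. **Inverted overfitting:** Theorem 3.1 gives the critical corruption rate, across which the final test error jumps from zero to one. It also gives the limiting test margin on both sides.
2. **Dependence on the loss:** Theorem 3.2 shows that the logistic loss overfits benignly on data and initializations for which the hinge loss inverts.
3. **Moderate dimension:** Theorem 3.3 shows that the same transition occurs without near-orthogonality.

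## 2 Preliminaries

### 2.1 Data model

Fix a unit vector $\mathbf v\in\mathbb R^d$, and let $\mathbf n_1,\dots,\mathbf n_{2n}$ be independent and uniform on the unit sphere of $\mathbf v^\perp$. The training sample is
$$\mathbf x_i=(-1)^i\sqrt\gamma\,\mathbf v+\sqrt{1-\gamma}\,\mathbf n_i,\qquad y_i=\beta_i(-1)^i .$$
Here $\beta_i=1$ for *clean* points and $\beta_i=-1$ for *corrupt* points. Exactly $k$ even and $k$ odd indices are corrupt. A test point is $\mathbf x=y\sqrt\gamma\,\mathbf v+\sqrt{1-\gamma}\,\mathbf n$, with a uniform sign $y$ and fresh noise $\mathbf n$.

### 2.2 Network architecture, optimization and initialization

With $\phi(z)=\max\{z,0\}$, the network at iteration $t$ is
$$f(t,\mathbf x)=\sum_{j=1}^{2m}(-1)^j\phi(\langle\mathbf w_j^{(t)},\mathbf x\rangle).$$
The initial weights are independent and uniform on the sphere of radius $\lambda_w>0$. Gradient descent (GD) on a loss $\ell$ takes the form
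$$\mathbf w_j^{(t+1)}=\mathbf w_j^{(t)}+(-1)^j\eta\sum_iL_i(t)\sigma_{ij}(t)\,y_i\mathbf x_i,\qquad \sigma_{ij}(t)=\mathbb 1(\langle\mathbf w_j^{(t)},\mathbf x_i\rangle>0).$$
For the hinge loss, $L_i=\mathbb 1(y_if(t,\mathbf x_i)<1)$. For the logistic loss, $L_i=\psi(y_if(t,\mathbf x_i))$, where $\psi(z)=1/(1+\exp z)$. We write $\operatorname{err}(t)=\mathbb P(\operatorname{sgn}f(t,\mathbf x)\ne y)$.

### 2.3 Notation

Put $\gamma'=\gamma/(1-\gamma)$ and $N=1/(\eta m(1-\gamma))$. The *count* of the pair $(i,j)$ and the *signal* of neuron $j$ are
$$T_{ij}(t)=\sum_{t'<t}L_i(t')\sigma_{ij}(t'),\qquad u_j(t)=\gamma'\sum_i\beta_iT_{ij}(t).$$
Let $S_i(t)=\sum_{t'<t}L_i(t')$, and let $\bar S$ be the mean of the $S_i$.

A pair is *active* if $\sigma_{ij}=1$. It is *matched* if $y_i=(-1)^j$ and *opposed* otherwise. We distinguish five types of pair.

| Type | Definition | Active roughly when |
|---|---|---|
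| $A$ | clean, matched | $T_{ij}>-u_j$ |
| $B$ | corrupt, matched, $\sigma_{ij}(0)=1$ | $T_{ij}>u_j$ |
| $B^\circ$ | corrupt, matched, $\sigma_{ij}(0)=0$ | $T_{ij}>u_j$ |
| $Q$ | corrupt, opposed | $T_{ij}<u_j$ |
| $E$ | clean, opposed | $T_{ij}<-u_j$ |

Equation (2) below makes the last column precise. The mean counts of the five types on neuron $j$ are denoted $\bar a_j,\bar b_j,\bar b^\circ_j,\bar q_j,\bar e_j$.

## 3 Results

**Assumption 1.** The constants $\theta>0$ and $p\in(0,1/2)$ satisfy $\theta(1-2p)<1$ and $\theta p<3$. We have $\lambda_w\le\eta$ and, as $n\to\infty$,
$$n\gamma\to\theta,\quad \frac kn\to p,\quad \frac m{\log n}\to\infty,\quad\frac{\log m}n\to0,\quad \frac d{n^2\log n}\to\infty,\quad \eta m\to0 .$$

Both inequalities on $(\theta,p)$ hold whenever $\theta\le1$, and the first implies the second when $p\le3/7$. If instead $\theta(1-2p)>1$, the first iteration deactivates every matched corrupt pair, which is the mechanism behind the no-overfitting regime of George et al. (2023).

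Throughout we use the constants
$$H=\theta(1-p),\quad h=\theta p,\quad \mu=H-h,\quad g=H-\frac h2,\quad r=\frac g{1+h},\quad\Lambda=\mu-\frac{hr}{1+r}.$$
Assumption 1 gives $\mu,r\in(0,1)$, $h<3$ and $H<4$. A direct calculation shows that
$$\Lambda=\frac{\theta\,[\,1-2p+\theta(1-p)(1-5p/2)\,]}{1+H+h/2}.$$
Hence $\Lambda$ has the sign of $p_*(\theta)-p$, where
$$\boxed{\,p_*(\theta)=\frac{4+7\theta-\sqrt{16+16\theta+9\theta^2}}{10\,\theta}<\frac12\,}$$

Each theorem below is followed by a sketch. Complete proofs are in the appendices.

### 3.1 Inverted overfitting

**Theorem 3.1.** *Let Assumption 1 hold with $p\neq p_*(\theta)$, and train on the hinge loss. There is a constant $c>0$ such that the following hold with probability tending to one.*

1. *GD terminates at an iteration $\mathcal T_{\rm end}=O(nN)$, with zero loss on all $2n$ points.*
2. *At the first iteration $\mathcal T_0$ at which some point has zero loss, $y_if(\mathcal T_0,\mathbf x_i)>0$ for all $i$ and $\operatorname{err}(\mathcal T_0)\le\exp(-cd/n)$.*
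3. *If $p<p_*(\theta)$, then $\operatorname{err}(\mathcal T_{\rm end})\le\exp(-cd/n)$. If $p>p_*(\theta)$, then*
$$\mathbb P\big(\operatorname{sgn}f(\mathcal T_{\rm end},\mathbf x)=-y\big)\ge1-\exp(-cd/n).$$

*Moreover, the test margin $yf(\mathcal T_{\rm end},\mathbf x)$ converges in probability to*
$$u_*=\begin{cases}\Lambda/(1+H+h/2),&p<p_*(\theta),\\ \Lambda/(1+2H+h),&p>p_*(\theta).\end{cases}\tag{1}$$

For example, $p_*(4/5)\approx0.465$, $p_*(1)\approx0.460$ and $p_*(2)\approx0.442$. With $45\%$ of labels flipped, doubling the sample size from $n\gamma=1$ to $n\gamma=2$ therefore moves the limiting test error from zero to one.

The curve $p=p_*(\theta)$ meets the boundary $\theta(1-2p)=1$ at $p=(15-\sqrt{17})/26\approx0.418$. This is the largest corruption rate tolerated at every signal strength covered by Assumption 1.

*Proof sketch.* In the first stage every signal $u_j$ grows like $rt$. This growth keeps switching on the pairs of type $Q$, and GD keeps switching them off, so their counts also grow like $rt$. They reach $rN/(1+r)$ by the time the clean points are fitted.

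In the second stage the corrupt points still have positive loss, since each is carried by only half of its matched neurons. Fitting them lowers the signal. The pairs of type $Q$ become inactive, and their accumulated updates remain in the weights.

Suppose the signal ended at zero. Each clean point would then have contributed $mN$ updates, and each corrupt point $mN(1+r/(1+r))$. The resulting vote has the sign of $\Lambda$.

Away from zero signal, we control the trajectory using convexity. The main difficulty is the passage through zero, where the pairs of type $B^\circ$ switch on. A neuron that crosses early provokes clean updates which push the other neurons back. Lemma C.3 shows that all neurons nevertheless cross together. ∎

### 3.2 Dependence on the loss

**Theorem 3.2.** *Let Assumption 1 hold with $\theta\le1$ and any $p\in(0,1/2)$, and train on the logistic loss. Fix $\nu,\Gamma>0$. For every sufficiently large constant $K$ there is $c>0$ such that the following hold with probability tending to one.*

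1. *$\operatorname{err}(t)\le\exp(-cd/n)$ for all $\nu N\le t\le KN$.*
2. *$y_if(\lfloor KN\rfloor,\mathbf x_i)\ge\Gamma$ for all $i$.*

At $\theta=4/5$ and $p=0.48$, for instance, the two losses interpolate the same sample from the same initialization and disagree on almost every test point.

*Proof sketch.* Under the logistic loss, the gap between clean and corrupt margins never exceeds $2\log(2H/h)$. The signal falls only while this gap exceeds $\log(2H/h)$. Together these facts limit the fall to a fixed fraction of the signal's peak. ∎

### 3.3 Moderate dimension

**Theorem 3.3.** *Suppose that $1,\theta,\theta p$ are linearly independent over $\mathbb Q$ and that $p\ne p_*(\theta)$. There is $\tau_0>0$ such that, for all but countably many $\tau\in(0,\tau_0)$, Statements 1 and 3 of Theorem 3.1 remain true when the last two limits in Assumption 1 are replaced by*
$$\frac{d}{n\log(nm)}\to\infty,\qquad \eta m=\tau .$$

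*Proof sketch.* For fixed $\tau$, GD follows a recursion in eight integer counts for a bounded number of steps. The hypotheses rule out ties in this recursion, so small correlations between noise vectors do not alter any activation. ∎

### 3.4 Comparison of results

The table suppresses constants in the dimension, and $\alpha$ denotes the leak parameter.

| | Model and loss | Corrupt fraction | Dimension | Test error |
|---|---|---|---|---|
| Xu & Gu (2023) | ReLU, logistic | small constant | $n^2\log n$ | $\to0$ |
| George et al. (2023) | ReLU, hinge | $<1/100$ | $n^2\log n$ | $\to0$ |
| Karhadkar et al. (2024) | leaky ReLU, hinge | $O(\alpha^2)$ | $\gg n$ | $\to0$ |
| Theorem 3.1 | ReLU, hinge | below / above $p_*$ | $\gg n^2\log n$ | $\to0$ / $\to1$ |
| Theorem 3.2 | ReLU, logistic | $<1/2$ | $\gg n^2\log n$ | $\to0$ |
| Theorem 3.3 | ReLU, hinge | below / above $p_*$ | $\gg n\log(nm)$ | $\to0$ / $\to1$ |

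## 4 Conclusion

For ReLU networks trained on the hinge loss, a clean majority does not guarantee benign overfitting. Beyond an explicit corruption rate, driving the loss to zero reverses a classifier that was already accurate. Stopping as soon as one point reaches zero loss avoids the reversal.

**Limitations and future work:** as in George et al. (2023), the output weights are fixed and the initialization is no larger than the step size. The value of $p_*$ uses the fact that half of the pairs are initially active, so other initializations may give other thresholds. We do not treat $\theta p\ge3$. Theorem 3.2 reaches any fixed loss level but does not address the limit $t\to\infty$. Our statements are asymptotic, and we report no experiments.

## Appendix A. Properties of the data and network at initialization

Call an initialization *$\varepsilon$-good* if the following hold.

1. $|n\gamma'-\theta|\le\varepsilon$, $|k/n-p|\le\varepsilon$ and $N\ge1/\varepsilon$.
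2. $|\langle\mathbf n_i,\mathbf n_l\rangle|\le\varepsilon/n$ for all $i\ne l$.
3. $|\langle\mathbf w_j^{(0)},\mathbf x_i\rangle|\le\varepsilon\eta(1-\gamma)$ for all $i,j$.
4. For each $i$, the mean of $\sigma_{ij}(0)$ over the neurons of either sign is within $\varepsilon$ of $1/2$. For each $j$, so is its mean over the clean points, and over the corrupt points, of either cluster.

**Lemma A.1.** *Under Assumption 1 there is a sequence $\varepsilon\to0$ such that the initialization is $\varepsilon$-good with probability tending to one. Properties 3 and 4 also hold in this sense in the setting of Theorem 3.3.*

*Proof.* Property 1 is immediate. A coordinate of a uniform unit vector in dimension $d$ or $d-1$ has density $O(\sqrt d)$, and exceeds $s$ in absolute value with probability at most $2\exp(-cds^2)$. A union bound gives Properties 2 and 3, and also
$$\max_j|\langle\mathbf w_j^{(0)},\mathbf v\rangle|=O\big(\lambda_w\sqrt{\log(nm)/d}\big).$$
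Given $\mathbf x_i$, the $\sigma_{ij}(0)$ are independent fair coins as $j$ varies. Given a $\mathbf w_j^{(0)}$ obeying the last display, they are independent as $i$ varies. By the density bound, their means are then $1/2+O(\sqrt{\gamma\log(nm)})=1/2+o(1)$. Since $m\gg\log n$ and $n\gg\log m$, Hoeffding's inequality and a union bound give Property 4. ∎

## Appendix B. Supporting lemmas

Our analysis of the dynamics is deterministic. It applies along any sequence of $\varepsilon$-good initializations with $\varepsilon\to0$, and all error terms are uniform in $i,j,t$.

### B.1 Preactivations

Define the signed preactivations and scaled margins
$$z_{ij}=\frac{y_i(-1)^j\langle\mathbf w_j,\mathbf x_i\rangle}{\eta(1-\gamma)},\qquad M_i=Ny_if(t,\mathbf x_i)=\frac1m\sum_j\sigma_{ij}z_{ij}.$$
A matched pair is active if and only if $z_{ij}>0$, and an opposed pair if and only if $z_{ij}<0$. Summing the GD updates gives
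$$\begin{aligned}z_{ij}&=T_{ij}+\beta_iu_j+z_{ij}(0)+\sum_{l\ne i}T_{lj}y_iy_l\langle\mathbf n_i,\mathbf n_l\rangle\\&=T_{ij}+\beta_iu_j+O(\varepsilon(1+\bar S)).\end{aligned}\tag{2}$$
By Properties 1 and 4,
$$u_j=H(\bar a_j+\bar e_j)-h\big(\tfrac12\bar b_j+\tfrac12\bar b_j^\circ+\bar q_j\big)+O(\varepsilon\bar S).\tag{3}$$
Each of $T_{ij},u_j,z_{ij},M_i$ changes by $O(1)$ per iteration. For real $t$, we interpolate $T_{ij},S_i,u_j$ linearly and evaluate $L_i,\sigma_{ij},z_{ij},M_i$ at $\lfloor t\rfloor$. Thus $\dot T_{ij}=L_i\sigma_{ij}$.

### B.2 Comparison with a reference path

A *reference path* consists of Lipschitz functions $a,b,b^\circ,q,e$ of time, one for each type. Let $T^*_{ij}$ be the function belonging to the type of $(i,j)$, and put
$$u=H(a+e)-h\big(\tfrac12b+\tfrac12b^\circ+q\big),\qquad z^*_{ij}=T^*_{ij}+\beta_iu .$$
The path is *admissible* if, for almost every $t$, there are $L_i^*,\sigma_{ij}^*\in[0,1]$ and $M_i^*=\frac1m\sum_j\sigma^*_{ij}z^*_{ij}+o(N)$ such that
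$$\dot T^*_{ij}=L_i^*\sigma^*_{ij},\qquad\sigma_{ij}^*\in\partial\phi\big(y_i(-1)^jz^*_{ij}\big),\qquad -L_i^*\in\partial\ell(M_i^*/N).$$
We measure the distance from the path by
$$V=\frac1{2m}\sum_j\Big(U_j^2+\gamma'\sum_iX_{ij}^2\Big),\qquad X_{ij}=T_{ij}-T^*_{ij},\qquad U_j=\gamma'\sum_i\beta_iX_{ij}.$$
The next lemma adapts the classical contraction argument for subgradient flows (Brézis, 1973).

**Lemma B.1.** *Consider an admissible path. As long as $\bar S$ and the $T^*_{ij}$ are $O(N)$, we have $U_j=u_j-u+o(N)$ and, for almost every $t$,*
$$\dot V\le\frac{\gamma'}m\sum_{i,j}R_{ij}+\frac{o(N)}n\sum_i(L_i+L_i^*),\qquad R_{ij}=(\sigma^*_{ij}-\sigma_{ij})(L_iz^*_{ij}-L_i^*z_{ij}).$$
*Furthermore, $R_{ij}\le0$ for every opposed pair.*

*Proof.* The first claim follows as in (3). Together with (2), it gives $X_{ij}+\beta_iU_j=z_{ij}-z_{ij}^*+o(N)$. Differentiating $V$ gives
$$\dot V=\frac{\gamma'}m\sum_{i,j}(L_i\sigma_{ij}-L_i^*\sigma_{ij}^*)(X_{ij}+\beta_iU_j).$$
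Now use the identity
$$(L\sigma-L^*\sigma^*)(z-z^*)=(L-L^*)(\sigma z-\sigma^*z^*)+R .$$
Summed over $j$, the first term on the right is $m(L_i-L_i^*)(M_i-M_i^*+o(N))$. Convexity of $\ell$ gives $(L_i-L_i^*)(M_i-M_i^*)\le0$, which proves the bound on $\dot V$.

For an opposed pair, $\sigma z=\min\{z,0\}\le\sigma^*z$, and similarly $\sigma^*z^*\le\sigma z^*$. Hence $R\le0$. ∎

### B.3 Test margins

**Lemma B.2.** *Suppose that $d/n\to\infty$, the Gram matrix of the $\mathbf n_i$ has operator norm at most $2$, and $\sum_{i,j}T_{ij}^2=O(nmN^2)$. For every $\delta>0$ there is $c>0$ such that, for any real $u$, with probability at least $1-\exp(-cd/n)$ over the test point,*
$$|Nyf(t,\mathbf x)-u|\le\frac1m\sum_j|u_j-u|+\delta N+3.$$

*Proof.* Let $\boldsymbol\zeta_j=\sum_iT_{ij}y_i\mathbf n_i$. Then
$$\frac{\langle\mathbf w_j^{(t)}-\mathbf w_j^{(0)},\mathbf x\rangle}{\eta(1-\gamma)}=(-1)^j\big(yu_j+\langle\boldsymbol\zeta_j,\mathbf n\rangle\big).$$
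The function $\phi$ is $1$-Lipschitz, $\phi(u)-\phi(-u)=u$, and $\lambda_w\le\eta$. The claimed inequality therefore holds with $F(\mathbf n)=\frac1m\sum_j|\langle\boldsymbol\zeta_j,\mathbf n\rangle|$ in place of $\delta N$.

The Lipschitz constant of $F$ is at most $\frac1m\sum_j\|\boldsymbol\zeta_j\|=O(N\sqrt n)$, and its mean is $O(N\sqrt{n/d})$. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) states that $\mathbb P(F\ge\mathbb EF+s)\le2\exp(-cds^2/\|F\|_{\rm Lip}^2)$. Take $s=\delta N/2$. ∎

Property 2 implies the Gram bound. Consequently, if $V(t)=o(N^2)$ and the $T^*_{ij}$ are $O(N)$, the test margin is within any fixed $\delta$ of $u(t)/N$, except with probability $\exp(-cd/n)$.

## Appendix C. Inverted overfitting

### C.1 The reference path

Let $t_1=N/(1+r)$, $t_0=2N(1+\Lambda/h)$ and $\kappa=h/(1+2H)$. The definition of $\Lambda$ gives
$$\tfrac12ht_0=HN-hrt_1,\qquad \tfrac12h(t_0-t_1)=(1+H)rt_1 .$$
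These identities show that $t_0>t_1$, that the following path is continuous, and that its last column agrees with the definition of $u$.

| Time | $a$ | $b$ | $b^\circ$ | $q$ | $e$ | $u$ |
|---|---|---|---|---|---|---|
| $0\le t\le t_1$ | $t$ | $t$ | $0$ | $rt$ | $0$ | $rt$ |
| $t_1\le t\le t_0$ | $N-u$ | $t$ | $0$ | $rt_1$ | $0$ | $\frac{h(t_0-t)}{2(1+H)}$ |
| $t=t_0+s$, $s\ge0$ | $N+\kappa s$ | $t$ | $s$ | $rt_1$ | $\kappa s$ | $-\kappa s$ |

For clean points take $M_i^*=a+u$, which equals $N$ from $t_1$ onward. For corrupt points take $M_i^*=(t-u)/2$ until $t_0$, and $M_i^*=t_0/2+(1+\kappa)s$ afterward. This margin increases and reaches $N$ at a time $t_*>t_1$, with $t_*=O(N)$. We hold the path constant after $t_*$.

We have $t_*<t_0$ exactly when $\Lambda>0$. Solving $M_i^*=N$ in each case gives $u(t_*)=Nu_*$, with $u_*$ as in (1).

The path is admissible. Take $L_i^*=\dot a$ for clean points and $L_i^*=\dot b$ for corrupt points. Take $\sigma^*=1$ on $A$ and $B$, $\sigma^*=\mathbb 1(u<0)$ on $B^\circ$ and $E$, and $\sigma^*=r\mathbb 1(t<t_1)$ on $Q$. Note that $z^*=0$ on $Q$ in the first row and on $E$ in the third.

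If $\Lambda<0$, then $hr=\mu+h/2-r$ gives $|\Lambda|N=t_1(h/2-r-\mu r)<ht_1/2$. Since $h<4$, it follows in all cases that
$$(1+H)\,e\le\frac{(1+H)h/2}{1+2H+h}\,t_1\le(1-c)\,t_1\tag{4}$$
for a constant $c>0$.

### C.2 Early training

Say that the *early pattern* holds if all pairs of types $A,B$ are active and all pairs of types $B^\circ,E$ are inactive.

**Lemma C.1.** *For integers $1\le t\le\mathcal T_0$, the early pattern holds, and every $u_j$ and every count of type $Q$ equals $rt+O(1+\varepsilon t)$. Moreover, $\mathcal T_0=t_1+o(N)$ and $M_i(\mathcal T_0)>0$ for all $i$.*

*Proof.* No point has zero loss initially, so $T_{ij}(1)=\sigma_{ij}(0)$. Let $t\le\mathcal T_0$, and suppose the early pattern held at iterations $1,\dots,t-1$. Until the last paragraph, we suppress errors of size $O(\varepsilon t)$. We have $\bar a_j=t-\frac12$, $\bar e_j=\frac12$, $\bar b_j=t$ and $\bar b_j^\circ=0$, so (3) gives
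$$u_j=gt-h\bar q_j=\mu t+h(t/2-\bar q_j)=rt+h(rt-\bar q_j).\tag{5}$$
By (2), the pattern holds at iteration $t$ provided $u_j/t$ lies in a fixed compact subinterval of $(0,1)$. We prove this in three steps.

*Step 1: counts of type $Q$ on one neuron differ by at most $1$.* This is true at $t=1$. The difference $T_{ij}-T_{lj}$ increases only if $(i,j)$ is active and $(l,j)$ is not. By (2), this requires $T_{ij}\le T_{lj}$ before the update.

*Step 2: $r(t-1)\le\bar q_j(t)\le r(t-1)+1$.* This is true at $t=1$. Consider a step from $t$ to $t+1$ at which (5) holds. A pair of type $Q$ is active when $(rt-T_{ij})+h(rt-\bar q_j)$ is positive, and inactive when it is negative.

The new lower bound is immediate if $\bar q_j\ge rt$ or if all these pairs are active. Otherwise some pair is inactive, and every inactive pair has count at least $rt$. By Step 1, every active pair has count at least $rt$ after its update.

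The new upper bound is immediate if $\bar q_j\le rt$ or if none of these pairs is active. Otherwise some pair is active, and every active pair has count at most $rt$. By Step 1, all counts are at most $rt+1$ after the update. In neither argument does the constant in the error $O(\varepsilon t)$ increase.

*Step 3: bounds on $u_j/t$.* Step 2 and (5) give $rt-h(1-r)\le u_j\le rt+hr$. Substituting $r=(\mu+h/2)/(1+h)$ yields
$$u_j\ge\frac{\mu t}{1+h}\ \text{ if }t\ge2(1-\mu)+h,\qquad t-u_j\ge\frac{(1-\mu)t}{1+h}\ \text{ if }t\ge2\mu+h.\tag{6}$$
Since $h<3$, this settles $t\ge5$.

For small $t$, first note that $u_j(1)=\mu\in(0,1)$. Hence every count of type $Q$ equals $1$ at $t=2$, and $u_j(2)=2\mu$. For $t=3,4$ there are three cases.

- If $\mu>1/2$, these counts equal $2$ at $t=3$. Thus $u_j\le\mu t$ for $t=3,4$, and $u_j(3)=3\mu-h/2>0$. The lower bound at $t=4$ follows from (6).
- If $\mu<1/2$, they equal $1$ at $t=3$ and are at most $2$ at $t=4$. Thus $u_j\ge\mu t$ for $t=3,4$, and $u_j(3)=3\mu+h/2<3$. The upper bound at $t=4$ follows from (6).
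- If $\mu=1/2$, then $|u_j(3)-3/2|\le h/2<3/2$, and (6) covers $t=4$.

This completes the induction and gives the stated estimates. Up to $O(1+\varepsilon t)$, clean margins are $(1+r)t$ and corrupt margins are $(1-r)t/2$. The claims about $\mathcal T_0$ follow. ∎

### C.3 Late training

Say that GD is *on track* at time $t$ if $V=o(N^2)$, every count of type $Q$ is $q+o(N)$, and, for every $j$,
$$\bar a_j=a+o(N),\quad\bar b_j=b+o(N),\quad\bar b_j^\circ=b^\circ+o(N),\quad\bar e_j\le e+o(N).$$
By (3), this implies
$$u-He-o(N)\le u_j\le u+o(N).\tag{7}$$

Shifting time by $o(N)$ preserves these properties, so Lemma C.1 shows that GD is on track on $[0,t_1]$. It also shows that, at time $t_1$, counts of types $A,B$ are $t_1+o(N)$ and counts of types $B^\circ,E$ are $o(N)$.

**Lemma C.2.** *Fix $\nu>0$, and let $I$ be a possibly unbounded interval starting at $t'\in[t_1,t_*]$. Suppose that either $t'=t_1$ and $u\ge\nu N$ on $I$, or $u\le-\nu N$ on $I$. If GD is on track at $t'$, then throughout $I$ it is on track and $\bar S\le2t_*$. In the first case, pairs of types $B^\circ,E$ stay inactive.*

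*Proof.* Fix a small constant $\omega\in(0,\nu)$. Consider the times in $I$ up to the first at which one of the bounds
$$\bar S\le2t_*,\qquad u-He-\omega N\le u_j\le u+\omega N\tag{8}$$
holds with equality. At these times, (2) gives the following activations.

- Pairs of type $A$ are active, because their counts are at least $t_1-o(N)$ and (4) holds.
- Pairs of type $B$ are active, because their counts are at least $t_1-o(N)$ and $u\le rt_1$.
- In the first case $u_j\ge(\nu-\omega)N$. Pairs of type $E$ are therefore inactive, and by induction so are those of type $B^\circ$.
- In the second case $u_j\le-(\nu-\omega)N$, so pairs of type $B^\circ$ are active.

Thus $\sigma=\sigma^*$ on all matched pairs, and every $R_{ij}\le0$. The integral of $\frac1n\sum_i(L_i+L_i^*)$ is $O(N)$ by (8), however long the interval. Lemma B.1 therefore gives $V=o(N^2)$.

Put $Y_i=\int_{t'}^t(L_i-L_i^*)$. The increment $X_{ij}(t)-X_{ij}(t')$ equals $\sigma_{ij}^*Y_i$ on matched pairs, and is at most $\sigma^*_{ij}Y_i$ on type $E$. Every point has at least $m/3$ matched pairs with $\sigma^*=1$, so
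$$\frac1n\sum_iY_i^2=O\big(V(t)+V(t')\big)=o(N^2).\tag{9}$$
By Cauchy–Schwarz, the required estimates on $\bar a_j,\bar b_j,\bar b_j^\circ,\bar e_j$ hold for every $j$.

Counts never decrease, so $\bar q_j\ge q-o(N)$, and (3) gives $u_j\le u+o(N)\le q+o(N)$. A count of type $Q$ grows only while it is below $u_j+o(N)$. It therefore remains $q+o(N)$, and GD is on track.

Finally, (9) gives $\bar S\le t_*+o(N)$. Together with (7), this shows that equality in (8) is never reached. ∎

**Lemma C.3.** *If $\Lambda<0$, there is a constant $\nu_1>0$ such that GD is on track on $[0,t_0+\nu_1N]$.*

*Proof.* Apply Lemma C.2 on $[t_1,t_0-\nu N]$ and let $\nu\to0$. Since counts are $1$-Lipschitz, GD is on track up to $t_0$. At that time all $u_j$ and all counts of types $B^\circ,E$ are $o(N)$. Corrupt margins are therefore at most $t_0/2+o(N)$, where $t_0/2=(1-|\Lambda|/h)N$.

All quantities change by $O(1)$ per iteration. We can thus choose $\nu_1$, with $t_0+\nu_1N<t_*$, such that for $0\le s=t-t_0\le\nu_1N$ types $A,B$ are active, type $Q$ is inactive, and corrupt points have $L_i=1$. Call a neuron *late* at time $t$ if one of its pairs of type $B^\circ$ is inactive.

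*Step 1: a constraint on late neurons.* Let $\delta_N=o(N)$ bound the error in (2). If a pair of type $E$ with count above $2\delta_N$ is active, then $u_j<-\delta_N$. At such an iteration, every count of type $B^\circ$ on neuron $j$ increases. Hence each count of type $B^\circ$ on neuron $j$ is at least $\bar e_j-2\delta_N-1$. It follows that
$$u_j\ge\bar e_j-o(N)\quad\text{for every late neuron } j.\tag{10}$$

*Step 2: a differential inequality.* Let $W=\frac1{2m}\sum_jW_j$ be obtained from $V$ by deleting the squares $X_{ij}^2$ of type $B^\circ$, keeping the terms $U_j^2$.

For a pair of type $B^\circ$, we have $\dot X_{ij}=\sigma_{ij}-1$ and $R_{ij}=(1-\sigma_{ij})(U_j-X_{ij})+o(N)$. In Lemma B.1, the deletion therefore replaces $R_{ij}$ by
$$R_{ij}-\dot X_{ij}X_{ij}=(1-\sigma_{ij})(u_j+e)+o(N).$$
For a pair of type $E$, we have $z^*_{ij}=0$, $\sigma^*_{ij}=1$ and $L_i^*=\kappa$. Thus $R_{ij}=-\kappa\max\{z_{ij},0\}$, which is at most both $0$ and $-\kappa z_{ij}$. The other types have $R_{ij}=0$. Since $u_j+e\ge-o(N)$ on late neurons,
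$$\dot W\le\frac1m\sum_{j\text{ late}}\rho_j+o(N),\qquad \rho_j=\frac h2(u_j+e)-H\kappa(\bar e_j+u_j).$$
Using $h/2=\kappa(H+\frac12)$, $e=\kappa s$ and Jensen's inequality, we obtain
$$s\rho_j=e\big[\tfrac12(e+u_j)+H(e-\bar e_j)\big],\qquad W_j\ge(e+u_j)^2+H(e-\bar e_j)^2-o(N^2).$$

We claim that for $e\ge0$, $x'\ge x\ge0$ and $0\le H\le4$,
$$e\big[\tfrac12(e+x')+H(e-x)\big]\le0.98\,\big[(e+x')^2+H(e-x)^2\big].$$
The right side minus the left is increasing in $x'$ and affine in $H$. It suffices to take $x'=x$ and $H\in\{0,4\}$. The case $H=0$ is clear. For $H=4$ the difference is $0.4e^2-2.38ex+4.9x^2$, whose discriminant is negative.

By (10), the claim applies to late neurons up to an error $o(N^2)$. Therefore
$$s\dot W\le1.96\,W+o(N^2).$$
For fixed $\nu\in(0,\nu_1)$, the Lipschitz bound on counts gives $W\le C\nu^2N^2+o(N^2)$ when $s\le\nu N$. Integrating from $s=\nu N$ gives, on the whole window,
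$$W\le C\nu^2(\nu_1/\nu)^{1.96}N^2+o(N^2).$$
Letting $\nu\to0$ shows that $W=o(N^2)$.

*Step 3: every neuron crosses.* The argument for (9), applied to clean points with $W$ in place of $V$, gives $\bar a_j=a+o(N)$ and $\bar e_j\le e+o(N)$. Hence (3) becomes
$$u_j=-\frac{\kappa s}2+H\bar e_j-\frac h2\bar b_j^\circ+o(N).\tag{11}$$
On an interval where $u_j>0$, a count of type $E$ can grow only while it is $o(N)$. So $\bar e_j$ increases by $o(N)$ in total on that interval. By (11) and $u_j(t_0)=o(N)$, we conclude that $u_j\le o(N)$ throughout the window.

If $j$ is late, (10) now forces $\bar e_j=o(N)$ and $u_j=o(N)$, and then (11) forces $s=o(N)$. Every count of type $B^\circ$ is therefore $s+o(N)$. Thus $V=W+o(N^2)$, and GD is on track. ∎

### C.4 Proof of Theorem 3.1

If $\Lambda>0$, apply Lemma C.2 on $[t_1,\infty)$. If $\Lambda<0$, apply Lemma C.3 and then Lemma C.2 on $[t_0+\nu_1N,\infty)$. In both cases,
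$$\bar S(t)\le2t_*\quad\text{and}\quad V(t)=o(N^2)\qquad\text{for all }t.\tag{12}$$
Each iteration with positive loss increases $\bar S$ by at least $1/(2n)$. The loss therefore vanishes within $4nt_*$ iterations, and GD then stops. This proves Statement 1.

Lemma C.1 gives positive training margins at $\mathcal T_0$. Apply Lemma B.2 at $\mathcal T_0$, where $u=rt_1+o(N)$, and at any time beyond both $t_*$ and $\mathcal T_{\rm end}$, where $u=Nu_*$. This proves Statements 2 and 3 and the limit (1). Lemma A.1 supplies the probability. ∎

## Appendix D. Dependence on the loss

Here $\theta\le1$, so $h<1/2$ and $g<1$.

### D.1 The reference path

Set $b^\circ=e=0$. Starting from $a=b=0$, solve
$$\dot a=\psi\Big(\frac{a+u}N\Big),\qquad\dot b=\psi\Big(\frac{b-u}{2N}\Big),$$
where
$$G=Ha-\frac h2b,\qquad q(t)=\frac{\max_{[0,t]}G}{1+h},\qquad u=G-hq.$$
The running maximum is Lipschitz in the supremum norm, so Picard iteration gives a unique solution. After division by $N$, it depends only on $t/N$. We have $u\le q$, with equality when $G$ is at its running maximum. Put $\varrho=2H/h>2$ and $D=[(a+u)-(b-u)/2]/N$.

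**Lemma D.1.** *At all times, $0\le D\le2\log\varrho$, $\dot G\le g\dot b$ and $u\ge q/3$.*

*Proof.* Almost everywhere, $\dot u$ has the sign of $\dot G$, and $N\dot D=\dot a-\dot b/2+3\dot u/2$. If $D\le0$, then $\dot b\le\dot a$, so $\dot D>0$. Hence $D\ge0$. It follows that $\dot a\le\dot b$, $\dot G\le g\dot b$ and $u\le G\le gb\le b$.

Because $b-u\ge0$, the ratio $\dot b/\dot a$ is a weighted mean of $1$ and $\exp D$, with weight at least $1/2$ on $\exp D$. Therefore
$$\exp(D/2)\le\dot b/\dot a\le\exp D .$$
Now $\dot G<0$ exactly when $\dot b/\dot a>\varrho$, which requires $D>\log\varrho$. If $D>2\log\varrho$, then $\dot b/\dot a>\varrho$, so $\dot G<0$ and $\dot D<0$. This proves $D\le2\log\varrho$.

For the last claim, consider
$$Z=\mu a+hND=(1+3h/2)u+hq .$$
Let $t'\le t$ be the last time at which $G$ attains its running maximum. Then $q$ is constant on $[t',t]$, and $Z(t')=(1+5h/2)q$. On this interval, $Z$ decreases only when $G$ does. At such times $D>\log\varrho\ge D(t')/2$, so $Z\ge Z(t')/2$, since $a$ is increasing. Consequently $Z(t)\ge Z(t')/2$, which rearranges to $u\ge q(2+h)/(4+6h)\ge q/3$. ∎

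The path is therefore admissible. Take $(L_i^*,M_i^*)=(\dot a,a+u)$ for clean points and $(\dot b,(b-u)/2)$ for corrupt points. Take $\sigma^*=1$ on $A,B$, $\sigma^*=0$ on $B^\circ,E$, and $\sigma^*=\dot q/\dot b$ on $Q$.

### D.2 Proof of Theorem 3.2

We show by induction that the early pattern holds for $1\le t\le KN$.

First let $t\le\nu_0N$, for a small constant $\nu_0$. Then $L_i=1/2+O(\nu_0)$. Up to errors $O((\nu_0+\varepsilon)t)$, the computation in (5) gives $2u_j=gt-2h\bar q_j\le gt$. As in Lemma C.1, $2u_j=\mu t$ for $t=1,2$. A count of type $Q$ grows only while it is below $u_j$, so $2\bar q_j\le g(t-1)+1$. For $t\ge3$, it follows that
$$gt\ge2u_j\ge g(t+1)/2-h\ge\mu(t+1)/2 .$$
Counts of type $B$ equal $t/2$ and $g<1$, so the pattern persists.

Now let $\nu_0N\le t\le KN$, and suppose the pattern held before $t$. Lemma B.1, integrated from time $1$, gives $V=o(N^2)$. As in (9), we get $\bar a_j=a+o(N)$ and $\bar b_j=b+o(N)$. Hence
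$$u_j=G-h\bar q_j+o(N)\le G+o(N)\le gb+o(N).$$
Every count of type $Q$ is then at most $\max_{[0,t]}G+o(N)=(1+h)q+o(N)$. By Lemma D.1,
$$u_j\ge u-h^2q-o(N)\ge q/12-o(N).$$
Since $\dot G(0)>0$, we have $q(t)\ge cN$. So type $A$ is active and types $B^\circ,E$ are inactive.

For type $B$ we need a bound on each $S_i$. At the earlier iterations, the bound on $V$ shows that matched pairs contribute $S_i+u+o(N)$ to a clean margin and $(S_i-u)/2+o(N)$ to a corrupt one. Opposed pairs contribute at most zero. Since $\psi$ is decreasing, $S_i$ grows at least as fast as its reference value whenever it trails that value by more than a suitable $o(N)$. Thus $S_i\ge a-o(N)$ for clean points and $S_i\ge b-o(N)$ for corrupt points. Pairs of type $B$ then satisfy $z_{ij}\ge(1-g)b-o(N)>0$, which completes the induction.

Statement 1 follows from Lemma B.2 and $u\ge q/3$.

For Statement 2, opposed pairs contribute zero to clean margins and at least $-u-o(N)$ to corrupt margins. Every margin therefore satisfies
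$$M_i\ge\frac{b-u}2-u-o(N)=a-ND-o(N)\ge a-2N\log\varrho-o(N).$$
Finally, $u\le Ha$ gives $\dot a\ge\psi((1+H)a/N)$, so $a(KN)/N\to\infty$ as $K\to\infty$. ∎

## Appendix E. Moderate dimension

### E.1 An exact recursion

Divide the pairs into eight classes, according to whether they are clean or corrupt, matched or opposed, and initially active or inactive. Give each class one integer count, equal at $t=1$ to its initial activation. Define
$$\hat u=\frac H2\sum_{\text{clean classes}}T-\frac h2\sum_{\text{corrupt classes}}T .$$
Put $z=T+\hat u$ on clean classes and $z=T-\hat u$ on corrupt classes, and determine activity from $z$ as in Section B.1. The clean margin is half the sum of $z$ over the active clean classes, and the corrupt margin is defined likewise. At each step, a count increases by one if its class is active and its margin is below $1/\tau$.

**Lemma E.1.** *In the setting of Theorem 3.3, suppose that $1/\tau\notin\mathbb Q+\mathbb QH+\mathbb Qh$. For any fixed number of iterations, with probability tending to one, every count of GD equals the count of its class in this recursion.*

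*Proof.* The numbers $1,H,h$ are linearly independent over $\mathbb Q$, and the coefficient of $H$ in $\hat u$ is positive. Hence no $z$ vanishes. By the choice of $\tau$, no margin equals $1/\tau$. Over a fixed number of steps, every comparison in the recursion thus has a gap bounded below independently of $n$.

With probability tending to one, the Gram matrix of the $\mathbf n_i$ is within $O(\sqrt{n/d})$ of the identity in operator norm (Vershynin, 2018, Theorem 4.6.1). Let $\mathcal G$ be the set of clean points, or of corrupt points, of one cluster. The vectors
$$\sum_{l\in\mathcal G\setminus\{i\}}\mathbf n_l\qquad\text{and}\qquad\sum_{l\in\mathcal G\setminus\{i\}}\sigma_{lj}(0)\,\mathbf n_l$$
are independent of $\mathbf n_i$, and have norm $O(\sqrt n)$ on the Gram event. By a union bound over $i,j,\mathcal G$, their inner products with $\mathbf n_i$ are all $O(\sqrt{n\log(nm)/d})=o(1)$.

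Suppose the counts agree at iteration $t$. The sum over $l\ne i$ in (2) is then a bounded linear combination of these inner products. By Properties 3 and 4, each $z_{ij}$ and $M_i$ is within $o(1)$ of its value in the recursion. Since $N\to1/\tau$, the counts agree at $t+1$. ∎

### E.2 Proof of Theorem 3.3

Fix $\omega>0$, much smaller than $|u_*|$. We proved (12) along every sequence with $\varepsilon\to0$. Hence there is $\varepsilon\in(0,\omega)$ such that every $\varepsilon$-good initialization satisfies $\bar S\le2t_*$ and $V\le\omega^2N^2$ at all times. Set $\tau_0=\varepsilon$, and take $\tau<\tau_0$ as in Lemma E.1. This excludes only countably many values.

The recursion does not depend on $d$, so we may identify its outcome by taking $d=n^3$. In that dimension, Lemma E.1 applies and the initialization is $\varepsilon$-good with probability tending to one. While GD follows the recursion, each step with a margin below $1/\tau$ increases $\bar S$ by at least $k/n$. The bound on $\bar S$ thus forces the recursion to stop within $O(1/\tau)$ steps, with both margins above $1/\tau$. The bound on $V$ shows that its final signal satisfies $\tau\hat u=u_*+O(\omega)$.

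Now return to the given dimension. By Lemma E.1, GD terminates at the same step, with zero loss and with $u_j=\hat u+o(1)$ for every $j$. This proves Statement 1. Lemma B.2, applied with $u=\hat u$ and $\delta=\omega$, shows that the test margin is $u_*+O(\omega)$ except with probability $\exp(-cd/n)$. This proves Statement 3. ∎
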